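\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Anisotropy Costs the Square Root of the Condition Number\\
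in Recovery by Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao showed that an anisotropic design can annihilate a ray of a cone of
bounded Gaussian width, and observed that whitening the design does not
preserve the width. We ask how many samples anisotropy costs when one may
solve several convex programs. Let a signal lie in a convex set whose
tangent cone at the signal has width at most $\omega$, and let the rows be
sub-Gaussian with covariance of condition number $\kappa$. A positive
restricted eigenvalue can require $\kappa\omega^2$ rows. We prove that, if
the covariance is known to relative accuracy $\eps$, the worst-case sample
complexity of recovery has order
\[
  (\sqrt\kappa+\eps^2\kappa)\,\omega^2 .
\]
With that many noiseless rows, $3T$ quadratic programs reach error
$2^{-T}$, for $T$ up to $\exp(c\omega^2)$. With a small constant fraction of
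that many, $\exp(c\omega^2)$ adaptively chosen convex programs cannot reach
error $1/4$. For $k$-sparse regression with a known covariance of unit
diagonal and least eigenvalue $\lambda$, the same mechanism gives a
polynomial-time estimator. Its sample size and squared prediction error
scale with $\lambda^{-1/2}$, up to logarithmic factors, where the standard
Lasso bounds scale with $\lambda^{-1}$.
\end{abstract}

\section{Introduction}

Let $x$ belong to a convex set $K\subset\R^p$, and suppose that we observe
$y=Xx$, where $X$ has $n$ independent rows. The constraint and the data
determine $x$ when the restricted eigenvalue $\inf_{u\in A}\norm{Xu}_2^2$
is positive. Here $A$ is the spherical section of the tangent cone of $K$ at
$x$. For isotropic sub-Gaussian rows this takes about $w(A)^2$ samples
\cite{CRPW,LMPV}, where
\[
  w(A):=\E\sup_{u\in A}\ip{g}{u},\qquad g\sim N(0,I_p).
\]

Banerjee, Chen, and Sivakumar \cite{BCS} asked whether a small-ball
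condition gives the same sample size. Zhao \cite{Zhao} and Fu, Xu, Zhang,
and Tao \cite{Fu} showed that it does not; see also the earlier sparse
example in \cite{LM}. Zhao's example is driven by anisotropy. After division
by a scalar, its rows are sub-Gaussian relative to their covariance, but that
covariance has condition number of order $p\log p$. The cone is narrow in
the Euclidean geometry, the design is well behaved in the whitened geometry,
and neither geometry has both properties. This suggests a question: can an
estimator gain by using both geometries, and by how much?

The benchmark is linear in the condition number $\kappa$.
Restricted-eigenvalue theory gives recovery from order $\kappa\,w(A)^2$
rows \cite{RWY,RZ,LMPV,ALW}. With fewer rows, the kernel can meet the cone
(Appendix~\ref{app:re}). For sparse regression with known covariance,
Kelner, Koehler, Meka, and Rohatgi improve on the benchmark under additional
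structure, such as low treewidth or a few outlying eigenvalues
\cite{KKMR1,KKMR2}.

We show that $\kappa$ can be replaced by $\sqrt\kappa$ for every known
covariance and every convex set, and that the square root is optimal. Suppose
that the covariance satisfies $I\preceq\Sigma\preceq\kappa I$, and write
$\omega=w(A)$. A localized least-squares fit turns a Euclidean error $r$ into
a whitened error of order $r\omega\sqrt{\kappa/n}$. A debiased projection
turns a whitened error $a$ into a Euclidean error of order $a\omega/\sqrt n$.
The round trip therefore multiplies the error by about
\begin{equation}\label{eq:roundtrip}
  \omega\sqrt{\frac\kappa n}\cdot\frac{\omega}{\sqrt n}
  =\frac{\sqrt\kappa\,\omega^2}{n}.
\end{equation}
A Gaussian perturbation between rounds lets us reuse the same rows. We also
determine how the gain disappears as knowledge of $\Sigma$ deteriorates.

\paragraph{Status and scope.}
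The individual steps have precedents. Debiasing is due to \cite{ZZ,vdG,JM14}.
The closest estimator we know is the thresholded debiased Lasso with known
covariance \cite{JM18}, whose analysis treats the condition number as a
constant. Projection of a linear estimate is studied in \cite{PVY},
shrinking localization in \cite{ANW}, and noise addition for reusing data in
\cite{Dwork,RussoZou}. Hiding a spike behind a Euclidean ball is a classical
device in oracle lower bounds \cite{Brieden}. Our contribution is the
square-root law, its dependence on the accuracy of the covariance, and the
matching lower bounds. To our knowledge these have not appeared before.

Section~\ref{sec:question} states the results, and
Section~\ref{sec:construction} describes the procedure and the hard
instances. Section~\ref{sec:proofs} contains the proofs, and
Section~\ref{sec:discussion} discusses their limits.

\section{The question and its precise formulation}\label{sec:question}

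Write $B_2^p$ for the Euclidean unit ball, $\Pi_K$ for Euclidean projection
onto $K$, and $\norm{M}$ for the operator norm. Put
$\norm{u}_\Sigma:=\norm{\Sigma^{1/2}u}_2$. We observe
\[
  y=Xx+\sigma\xi ,
\]
where the rows of $X$ are independent copies of $Z$, the vector $\xi$ is
standard Gaussian and independent of $X$, and $\sigma\ge0$. Throughout,
$\Sigma:=\E ZZ^\top$ is invertible and
\begin{equation}\label{eq:subg}
  \norm{\ip{Z}{u}}_{\psi_2}\le L\norm{u}_\Sigma\qquad(u\in\R^p)
\end{equation}
for a fixed $L\ge2$. Every centered Gaussian vector satisfies
\eqref{eq:subg}. Constants $c,C,C_1$ depend only on $L$, and they are absolute
in the lower bounds.

\begin{definition}[Instances and procedures]\label{def:instance}
Fix $\omega,\kappa\ge1$ and $0\le\eps\le1$. An \emph{instance} consists of
\begin{enumerate}[(i)]
\item a compact convex set $K\subset B_2^p$ and a point $x\in K$, with
$K\ne\{x\}$, such that $A:=\overline{\cone}(K-x)\cap\Sph^{p-1}$ satisfies
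$w(A)\le\omega$;
\item a row law satisfying \eqref{eq:subg} and $I\preceq\Sigma\preceq\kappa I$;
\item a symmetric \emph{pilot matrix} $\Theta$ with
$\norm{\Sigma^{1/2}\Theta\Sigma^{1/2}-I}\le\eps$.
\end{enumerate}
A \emph{procedure} is a measurable, possibly randomized rule that receives
$X$, $y$, $\Theta$, and the numerical parameters. It accesses $K$ only
through adaptively chosen \emph{programs}: it submits a strictly convex
function $f:\R^p\to\R$ and receives the minimizer of $f$ over $K$. Its other
computations are unrestricted.
\end{definition}

When $\eps=0$, the covariance is known. When $\eps=1$, the uninformative
pilot $\Theta=0$ is allowed. Set
\[
  \Lambda:=\sqrt\kappa+\eps^2\kappa .
\]

\begin{theorem}[Recovery]\label{thm:upper}
Let $\tau\ge\omega$, $T\ge1$, and $n\ge C_1\Lambda\tau^2$. There is a
procedure that uses $2n$ rows and $3T$ programs, all with quadratic
objectives, and returns points $z_T,q_T\in K$ with the following property. On
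every instance, with probability at least $1-Te^{-\tau^2}$,
\[
  \norm{z_T-x}_2\le\max\Bigl\{2^{-T},\,
  C_1\sigma\frac{\Lambda}{\sqrt\kappa}\frac{\tau}{\sqrt n}\Bigr\},
  \qquad
  \norm{q_T-x}_\Sigma^2\le
  C\Bigl(\sqrt\kappa\,4^{-T}+\sigma^2\frac{\Lambda\tau^2}{n}\Bigr).
\]
\end{theorem}

\begin{theorem}[Matching lower bound]\label{thm:lower}
Let $\omega\ge C$, $1\le n\le c\Lambda\omega^2$, and $\sigma=0$. Let
$p\ge C(n^2+\omega^2)$ be even. For every procedure that uses $n$ rows and at
most $\exp(c\omega^2)$ programs, there is an instance in $\R^p$ with Gaussian
rows on which its output $\hat x$ satisfies
\[
  \Pp\bigl(\norm{\hat x-x}_2\le1/4\bigr)\le1/10 .
\]
\end{theorem}

\begin{corollary}[The cost of anisotropy]\label{cor:main}
Let $\sigma=0$, $\omega\ge C$, $T\ge2$, and $3T\le Q\le\exp(c\omega^2)$.
Let $n_*$ be the least number of rows with which a procedure using $Q$
programs reaches error $2^{-T}$ with probability $2/3$, on all instances in
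all dimensions. Then
\[
  c\,(\sqrt\kappa+\eps^2\kappa)\,\omega^2\le n_*\le
  C\,(\sqrt\kappa+\eps^2\kappa)\,\omega^2 .
\]
\end{corollary}

If the width assumption is placed on $K$ rather than on its tangent cone, the
square root is optimal without any restriction on computation.

\begin{theorem}[Unrestricted estimators]\label{thm:global}
Let $\sigma=0$ and $\omega\ge C$. Consider known covariances
$I\preceq\Sigma\preceq\kappa I$ and known compact convex sets
$K\subset B_2^p$ with $w(K)\le\omega$.
\begin{enumerate}[(i)]
\item If $n\ge\omega^2$, an estimator using $2n$ rows satisfies
$\norm{\hat x-x}_2\le C\kappa^{1/4}\omega/\sqrt n$ with probability at least
$0.99$, for each $x\in K$.
\item If $1\le n\le c\sqrt\kappa\,\omega^2$, there are such a set and such a
Gaussian design for which no estimator using $n$ rows reaches error $1/4$
with probability $2/3$ for every $x\in K$.
\end{enumerate}
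\end{theorem}

The last statement concerns sparse regression. It uses no convex set adapted
to the signal, and it depends on $\Sigma$ only through the diagonals of
$\Sigma$ and $\Sigma^{-1}$.

\begin{theorem}[Sparse regression]\label{thm:sparse}
Let $\Sigma$ be known, with $\Sigma_{jj}\le1$ and $(\Sigma^{-1})_{jj}\le v$
for all $j$. Let $x\in B_2^p$ be $k$-sparse, let $0<\eta<1$ and $T\ge1$, and
put $\ell:=\log(4pT/\eta)$. Suppose that $n\ge C_1\sqrt v\,k\ell$. There is a
polynomial-time algorithm that uses $2Tn$ rows and returns $z_T,q_T$ such
that, with probability at least $1-\eta$,
\[
  \norm{z_T-x}_2\le\max\Bigl\{2^{-T},\,C_1\sigma\sqrt{\frac{vk\ell}{n}}\Bigr\},
  \qquad
  \norm{q_T-x}_\Sigma^2\le C\Bigl(4^{-T}+\sigma^2\frac{\sqrt v\,k\ell}{n}\Bigr).
\]
\end{theorem}

One can always take $v=1/\lambda$, where $\lambda=\lambda_{\min}(\Sigma)$. In
terms of $\lambda$, the standard Lasso guarantees require order
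$k\log p/\lambda$ rows and give squared prediction error of order
$\sigma^2k\log p/(\lambda n)$ \cite{BRT,RWY}.

\section{Construction}\label{sec:construction}

\subsection{The procedure}

Split the sample once into two batches $(X,y)$ and $(X',y')$ of $n$ rows
each. Put
\[
  \delta:=\frac\tau{\sqrt n},\qquad
  r_*:=C_1\sigma\delta\frac{\Lambda}{\sqrt\kappa},\qquad
  r_t:=\max\{2^{-t},r_*\}.
\]
A \emph{round at radius $r$ with input $\zeta\in\R^p$} sets
$\nu:=\kappa\delta^2+\sigma\sqrt\kappa\,\delta/r$ and solves three programs:
\begin{align}
  \bar z&:=\Pi_K\zeta,\label{eq:anchor}\\
  q&:=\argmin_{u\in K}\Bigl\{\tfrac1n\norm{y-Xu}_2^2
        +\nu\norm{u-\bar z}_2^2\Bigr\},\label{eq:fit}\\
  z&:=\Pi_K\bigl(q+\tfrac1n\Theta X'^\top(y'-X'q)\bigr).\label{eq:debias}
\end{align}
Start from $z_0=0$. For $t=1,\dots,T$, let $(q_t,z_t)$ be the result of a
round at radius $r_{t-1}$ with input
\begin{equation}\label{eq:dither}
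  \zeta_t:=z_{t-1}+\frac{r_{t-1}}{\tau}\,g_t ,
\end{equation}
where the $g_t$ are fresh standard Gaussian vectors. All rounds use the same
two batches.

\subsection{The hard instances}\label{sec:hard}

Write $p=2d$. Choose parameters $D_1,D_2,s,\rho$ as follows:
\[
  (D_1,D_2,s,\rho):=
  \begin{cases}
    (1,\ \kappa,\ \kappa^{-1/4},\ 0)&\text{if }\eps^2\kappa\le16\sqrt\kappa,\\[2pt]
    \bigl(2,\ \kappa/2,\ 4/(\eps\sqrt\kappa),\ \eps/2\bigr)&\text{otherwise}.
  \end{cases}
\]
In both cases,
\begin{equation}\label{eq:s}
  s\le1,\qquad s^2\le17/\Lambda .
\end{equation}
Let $D:=\diag(D_1I_d,D_2I_d)$ and $R:=\omega/(8\sqrt p)\le1/8$. For unit
vectors $u_1,u_2\in\R^d$, define
\[
  x:=\tfrac12(u_1,su_2),\qquad K_x:=\conv\bigl(\{x\}\cup RB_2^p\bigr),
  \qquad\Theta:=D^{-1},
\]
and let the rows be $N(0,\Sigma)$ with
\[
  \Sigma:=D^{1/2}
  \begin{pmatrix}I_d&-\rho u_1u_2^\top\\-\rho u_2u_1^\top&I_d\end{pmatrix}
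  D^{1/2}.
\]
As in \cite{Zhao}, the tangent cone consists of almost parallel rays. The
second block of $x$ is small, but its measurements are large and act as noise
for the first block. When $\rho>0$, the error in the pilot cancels the
correlation between the response and the first block of the row.

\section{Proofs}\label{sec:proofs}

\subsection{A deviation estimate}

We use the matrix deviation inequality of Liaw, Mehrabian, Plan, and
Vershynin \cite{LMPV}. Let $W$ have $n$ independent isotropic rows of
sub-Gaussian norm at most $L'$, let $V$ be a bounded set, and let $t\ge1$.
With probability at least $1-2e^{-t^2}$,
\begin{equation}\label{eq:LMPV}
  \sup_{u\in V}\bigl|\norm{Wu}_2-\sqrt n\norm{u}_2\bigr|
  \le CL'^2\Bigl(w(V)+t\sup_{u\in V}\norm u_2\Bigr).
\end{equation}
For a batch of $n$ rows, we apply this to $W:=[X\Sigma^{-1/2},\ \xi]$. Its rows
are isotropic in $\R^{p+1}$ and have sub-Gaussian norm at most $CL$.

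\begin{lemma}[Norms and inner products]\label{lem:dev}
Let $1\le\tau\le\sqrt n$. Fix a subset $U$ of a Euclidean unit ball with
$w(U)\le2\tau$, a linear map $M$ into $\R^{p+1}$, and a vector
$e\in\R^{p+1}$. With probability at least $1-6e^{-9\tau^2}$, every $u\in U$
satisfies
\[
  \Bigl|\frac{\norm{WMu}_2}{\sqrt n}-\norm{Mu}_2\Bigr|
  \le C\norm M\frac\tau{\sqrt n},\qquad
  \Bigl|\frac{\ip{We}{WMu}}n-\ip e{Mu}\Bigr|
  \le C\norm e_2\norm M\frac\tau{\sqrt n}.
\]
\end{lemma}

\begin{proof}
By homogeneity, assume $\norm M=\norm e_2=1$. The sets $MU$, $e+MU$, and
$e-MU$ have radius at most $2$. By the Sudakov--Fernique inequality, they have
width at most $2\tau$. Apply \eqref{eq:LMPV} to each of them with $t=3\tau$.
The first set gives the first claim. Since $\tau\le\sqrt n$, every $u'$ in the
other two sets satisfies
$|\norm{Wu'}_2^2/n-\norm{u'}_2^2|\le C\tau/\sqrt n$. Polarization gives the
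second claim.
\end{proof}

\subsection{One round with an independent input}

Fix an instance and put $U:=\overline{\cone}(K-x)\cap B_2^p$. For any
$u_0\in A$,
\[
  \sup_{u\in U}\ip gu\le\sup_{u\in A}\ip g{u-u_0}+|\ip g{u_0}| ,
\]
so $w(U)\le\omega+1\le2\tau$. If $z=\Pi_K(x+e)$, the optimality condition for
the projection gives
\begin{equation}\label{eq:proj}
  \norm{z-x}_2^2\le\ip e{z-x},\qquad\text{hence}\qquad
  \norm{z-x}_2\le\sup_{u\in U}\ip eu .
\end{equation}

We first analyze an input centered at the unknown signal. The procedure cannot
generate this input. It serves only as a reference distribution.

\begin{lemma}[Contraction]\label{lem:round}
Let $C_1$ be large enough, $n\ge C_1\Lambda\tau^2$, and $r\ge r_*$ with $r>0$.
Let $\zeta\sim N(x,r^2\tau^{-2}I)$ be independent of the data. With
probability at least $1-e^{-3\tau^2}$, the round at radius $r$ with input
$\zeta$ satisfies
\begin{equation}\label{eq:success}
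  \norm{q-x}_\Sigma^2\le C\nu r^2
  \qquad\text{and}\qquad\norm{z-x}_2\le r/2 .
\end{equation}
\end{lemma}

\begin{proof}
In this proof $C$ does not depend on $C_1$.

\emph{The first projection.} Write $\zeta=x+rg/\tau$. Gaussian concentration
gives $\sup_{u\in U}\ip gu\le7\tau$ outside an event of probability
$e^{-9\tau^2}$. By \eqref{eq:proj}, $\norm{\bar z-x}_2\le7r$.

\emph{The fit.} Apply Lemma~\ref{lem:dev} to the first batch, with
$Mu=(\Sigma^{1/2}u,0)$ and $e=(0,1)$. By homogeneity, every $h$ in the tangent
cone satisfies
\begin{equation}\label{eq:batch1}
  \norm h_\Sigma\le\frac{\norm{Xh}_2}{\sqrt n}+C\sqrt\kappa\,\delta\norm h_2,
  \qquad
  \frac{|\ip\xi{Xh}|}n\le C\sqrt\kappa\,\delta\norm h_2 .
\end{equation}
Take $h:=q-x$ and compare the objective in \eqref{eq:fit} at $q$ and at $x$.
Since $\sigma\sqrt\kappa\,\delta\le\nu r$,
\[
  \frac{\norm{Xh}_2^2}n+\nu\norm{q-\bar z}_2^2
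  \le\nu\norm{x-\bar z}_2^2+\frac{2\sigma\ip\xi{Xh}}n
  \le49\nu r^2+C\nu r\norm h_2 .
\]
We also have $\norm h_2^2\le2\norm{q-\bar z}_2^2+98r^2$. Together these give
$\norm h_2\le Cr$, and then $\norm{Xh}_2^2/n\le C\nu r^2$. Because
$\kappa\delta^2\le\nu$, \eqref{eq:batch1} yields
$\norm h_\Sigma\le C\sqrt\nu\,r$. This is the first claim.

\emph{The debiased projection.} Condition on $\zeta$ and on the first batch,
so that $h$ is fixed. Apply Lemma~\ref{lem:dev} to the second batch with
\[
  e=(-\Sigma^{1/2}h,\sigma),\qquad Mu=(\Sigma^{1/2}\Theta u,0).
\]
For that batch, $We=y'-X'q$ and $WMu=X'\Theta u$, while
$\ip e{Mu}=-\ip{\Theta\Sigma h}u$. Put $J:=\Sigma^{1/2}\Theta\Sigma^{1/2}$.
Since $\Sigma\succeq I$,
\[
  \norm M=\norm{J\Sigma^{-1/2}}\le2,\qquad
  \norm{h-\Theta\Sigma h}_2=\norm{\Sigma^{-1/2}(I-J)\Sigma^{1/2}h}_2
  \le\eps\norm h_\Sigma .
\]
Thus \eqref{eq:proj} gives
\begin{equation}\label{eq:step2}
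  \norm{z-x}_2\le\eps\norm h_\Sigma+C\delta(\norm h_\Sigma+\sigma)
  \le C(\delta+\eps)\sqrt\nu\,r+C\delta\sigma .
\end{equation}
Now $\sqrt\kappa\,\delta^2\le\Lambda\delta^2\le1/C_1\le1$, so
$(\delta+\eps)^2\kappa\le2\Lambda$. Using $r\ge r_*$ and
$\Lambda\ge\sqrt\kappa$, we obtain
\[
  (\delta+\eps)^2\nu\le2\Lambda\delta^2+\frac{2\Lambda\sigma\delta}{\sqrt\kappa\,r}
  \le\frac4{C_1},\qquad \delta\sigma\le\frac r{C_1}.
\]
For large $C_1$, the right side of \eqref{eq:step2} is at most $r/2$. The
total failure probability is at most $13e^{-9\tau^2}\le e^{-3\tau^2}$.
\end{proof}

\subsection{Reusing the sample}

The actual input \eqref{eq:dither} depends on both batches. The next estimate
compares it with the reference input.

\begin{lemma}[Change of center]\label{lem:shift}
Let $P_z:=N(z,r^2\tau^{-2}I)$. If $\norm{z-x}_2\le r$, then
$P_z(F)\le e^{\tau^2/2}P_x(F)^{1/2}$ for every Borel set $F$.
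\end{lemma}

\begin{proof}
We have $\int(dP_z/dP_x)^2\,dP_x=\exp(\tau^2\norm{z-x}_2^2/r^2)\le e^{\tau^2}$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal D$ denote the data in both batches. Let $F_t(\mathcal D)$ be the
set of inputs for which the round at radius $r_{t-1}$ violates
\eqref{eq:success}, and put $P^t:=N(x,r_{t-1}^2\tau^{-2}I)$. The radii are
deterministic, so Lemma~\ref{lem:round} states that
\[
  \E\,P^t(F_t(\mathcal D))\le e^{-3\tau^2}.
\]

Suppose that the rounds before round $t$ satisfy \eqref{eq:success}. Then
$\norm{z_{t-1}-x}_2\le r_{t-1}$, because $\norm x_2\le r_0$ and
$r_{j-1}/2\le r_j$ for all $j$. Conditionally on $\mathcal D$ and
$g_1,\dots,g_{t-1}$, Lemma~\ref{lem:shift} bounds the probability that
$\zeta_t\in F_t(\mathcal D)$ by $e^{\tau^2/2}P^t(F_t(\mathcal D))^{1/2}$. By
Jensen's inequality,
\[
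  \Pp(\text{round $t$ is the first to fail})
  \le e^{\tau^2/2}e^{-3\tau^2/2}=e^{-\tau^2}.
\]
Hence all $T$ rounds succeed with probability at least $1-Te^{-\tau^2}$. On
this event $\norm{z_T-x}_2\le r_T$, which is the first bound.

For the second bound, put $r=r_{T-1}$. By \eqref{eq:success},
\[
  \norm{q_T-x}_\Sigma^2\le C\bigl(\kappa\delta^2r^2+\sigma\sqrt\kappa\,\delta r\bigr).
\]
If $r=r_*$, the bracket equals
$C_1^2\sigma^2(\Lambda\delta^2)^2+C_1\sigma^2\Lambda\delta^2$, which is at most
$2C_1\sigma^2\Lambda\delta^2$. Otherwise $r=2^{1-T}$. Since
$\sqrt\kappa\,\delta^2\le1$ and $\sigma\delta\le r$, the bracket is then at
most $2\sqrt\kappa\,r^2$.
\end{proof}

\subsection{A hidden apex}

We turn to the family in Section~\ref{sec:hard}.

\begin{lemma}[Admissibility]\label{lem:admissible}
If $\omega\ge3$, every choice of $u_1,u_2$ gives an instance in the sense of
Definition~\ref{def:instance}.
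\end{lemma}

\begin{proof}
The eigenvalues of $D^{-1/2}\Sigma D^{-1/2}$ lie in $[1-\rho,1+\rho]$. They
are also the eigenvalues of $\Sigma^{1/2}\Theta\Sigma^{1/2}$, and
$\rho\le\eps$, so the pilot is admissible. In the first case $\Sigma=D$. In the
second case $\kappa>256$ and $\rho\le1/2$. In both cases
$I\preceq\Sigma\preceq\kappa I$.

Next, $1/2\le\norm x_2\le1/\sqrt2$, so $K_x\subset B_2^p$. The set $A$ consists
of the vectors $(z-x)/\norm{z-x}_2$ with $\norm z_2\le R$, and
$\norm{z-x}_2\ge3/8$ for such $z$. Therefore
\[
  w(A)\le\tfrac83\,\E\bigl(R\norm g_2+|\ip gx|\bigr)\le\tfrac\omega3+2\le\omega .
  \qedhere
\]
\end{proof}

Fix a procedure that uses at most $Q$ programs. Its \emph{reference run}
receives the true data, but every program is solved over $RB_2^p$ instead of
$K_x$. We stop this run after $Q$ programs, with output $0$ if it has not
finished. Let $\theta_1,\dots,\theta_Q$ be its answers and $\theta_0$ its
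output, each normalized to unit length. Zero vectors and unused indices are
assigned the value $0$. These vectors depend only on the data and on the
internal randomness.

\begin{lemma}[Identical answers]\label{lem:same}
Suppose that $\ip{\theta_j}x\le R$ for $0\le j\le Q$. Then the run over $K_x$
with the same internal randomness coincides with the reference run, and
$\norm{\hat x-x}_2>1/4$.
\end{lemma}

\begin{proof}
Suppose the runs agree before program $j$. Let $f$ be its objective and $z$
the minimizer over $RB_2^p$. If $\norm z_2<R$, then $z$ minimizes $f$ on
$\R^p$. If $\norm z_2=R$, then $f$ has a subgradient $-t\theta_j$ at $z$ with
$t\ge0$. In that case $z$ minimizes $f$ on the half-space
$\{u:\ip{\theta_j}u\le R\}$, which contains $K_x$. In both cases $z$ is the
unique minimizer over $K_x$, so the runs agree by induction. Finally,
\[
  \norm{\hat x-x}_2^2\ge\norm{\hat x}_2^2-2R\norm{\hat x}_2+\norm x_2^2
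  \ge\norm x_2^2-R^2>\tfrac1{16}.\qedhere
\]
\end{proof}

\begin{lemma}[Approximate independence]\label{lem:tv}
Let $G$ be an $n\times d$ standard Gaussian matrix, let $u$ be independent and
uniform on $\Sph^{d-1}$, and put $a:=Gu$. If $d\ge Cn^2$, the law of $(a,G)$ is
within total variation distance $0.005$ of the product of its marginals.
Moreover, the pseudoinverse satisfies $\norm{G^+}\le2/\sqrt d$ with
probability at least $0.99$.
\end{lemma}

\begin{proof}
Put $S:=GG^\top/d$. Then $\E\norm{S-I}_F^2=n(n+1)/d$, and the second claim
follows from Markov's inequality.

The marginal law of $a$ is $N(0,I_n)$. Given $G$, it has the law of
$S^{1/2}b$, where $b$ consists of the first $n$ coordinates of $\sqrt d\,u$.
By the Diaconis--Freedman inequality \cite{DF}, the law of $b$ is within
$2(n+3)/(d-n-3)$ of $N(0,I_n)$ when $n\le d-4$. The distance between $N(0,S)$
and $N(0,I_n)$ is at most $2\norm{S-I}_F$. This follows from Pinsker's
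inequality when $\norm{S-I}_F\le1/2$, and it is trivial otherwise. Averaging
over $G$ bounds the required distance by $Cn/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw $u_1,u_2$ independently and uniformly from $\Sph^{d-1}$. By
Lemmas~\ref{lem:admissible} and~\ref{lem:same}, it suffices to show that
$\max_j\ip{\theta_j}x\le R$ with probability at least $0.9$.

\emph{Representation of the data.} Let $a_1,a_2\in\R^n$ have independent
coordinate pairs, each standard bivariate Gaussian with correlation $-\rho$.
Let $G_1,G_2$ be $n\times d$ standard Gaussian matrices. Take $(a_1,a_2)$,
$G_1$, $G_2$, $u_1$, $u_2$ independent, and set
\[
  W_i:=a_iu_i^\top+G_i(I-u_iu_i^\top),\qquad b:=s\sqrt{D_2/D_1}.
\]
The data can be realized as
\[
  X=[\sqrt{D_1}\,W_1,\ \sqrt{D_2}\,W_2],\qquad
  y=\tfrac12\sqrt{D_1}\,(a_1+ba_2).
\]
Each triple $(W_i,u_i,a_i)$ has the law of $(G,u,a)$ in Lemma~\ref{lem:tv}.
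Given $(a_1,a_2)$, the pairs $(W_i,u_i)$ are independent, and the conditional
law of the $i$th pair depends only on $a_i$. This has two consequences.

First, the law of $(a_1,a_2,W_1,W_2)$ is within total variation distance $0.01$
of the law $\Pp_0$ under which $(a_1,a_2)$, $W_1$, and $W_2$ keep their
marginals and are independent. Second, given $(a_1,a_2,W_1,W_2)$, we have
$u_i=W_i^+a_i+u_i^\perp$, where $u_i^\perp$ is uniform on a centered sphere of
radius at most $1$ in $\ker W_i$.

Writing $\theta_j=(\theta_j',\theta_j'')$, we obtain
\begin{equation}\label{eq:four}
  2\ip{\theta_j}x=\ip{\theta_j'}{u_1^\perp}+s\ip{\theta_j''}{u_2^\perp}
  +s\ip{\theta_j''}{W_2^+a_2}+\ip{\theta_j'}{W_1^+a_1}.
\end{equation}
We bound each term by $R/2$, noting that $R/2\ge\omega/(25\sqrt d)$. We
condition on the internal randomness throughout.

\emph{The first two terms.} The $\theta_j$ are functions of
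$(a_1,a_2,W_1,W_2)$. The spherical cap bound shows that each of these terms
exceeds $R/2$ with probability at most
\[
  \exp\bigl(-(d-n)R^2/8\bigr)\le e^{-\omega^2/2048}.
\]

\emph{The third term.} By \eqref{eq:s},
$\E s^2\norm{a_2}_2^2=ns^2\le17c\omega^2$. For small $c$, we therefore have
$s\norm{a_2}_2\le\omega/100$ and $\norm{W_2^+}\le2/\sqrt d$ with probability at
least $0.98$. On this event the third term is at most $R/2$ for every $j$.

\emph{The fourth term.} This term is a function of $(a_1,a_2,W_1,W_2)$. We may
therefore work under $\Pp_0$, at a single cost of $0.01$ for all $j$ together.
Under $\Pp_0$, the conditional law of $a_1$ given the data is Gaussian with
covariance at most $I_n$ and mean
\[
  \mu=\frac{1-\rho b}{1-2\rho b+b^2}\,(a_1+ba_2).
\]
In the first case of the construction, $\rho=0$ and $b=1/s$, so
$\E\norm\mu_2^2=n/(1+b^2)\le ns^2$. In the second case $\rho b=1$, so $\mu=0$.
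Thus $\norm\mu_2\le\omega/100$ and $\norm{W_1^+}\le2/\sqrt d$ with probability
at least $0.98$. Given such data, the fourth term is Gaussian with mean at most
$\omega/(50\sqrt d)$ and variance at most $4/d$. It exceeds $R/2$ with
probability at most $e^{-\omega^2/20000}$.

A union bound in \eqref{eq:four} gives
\[
  \Pp\Bigl(\max_j\ip{\theta_j}x>R\Bigr)\le0.05+3(Q+1)e^{-\omega^2/20000}.
\]
This is at most $0.1$ when $Q\le\exp(c\omega^2)$, $c$ is small, and $\omega$ is
large.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the upper bound, use Theorem~\ref{thm:upper} with $\tau=\omega$. We may
assume $c\le1$, so that $Te^{-\omega^2}\le1/3$. The lower bound follows from
Theorem~\ref{thm:lower}, because $2^{-T}\le1/4$.
\end{proof}

\subsection{Unrestricted estimators}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
(i) Let $q$ be the point of least Euclidean norm in $\{u\in K:Xu=y\}$, computed
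from the first batch. Define $z$ by \eqref{eq:debias} with $\Theta=\Sigma^{-1}$.
Use Lemma~\ref{lem:dev} with $\tau=\omega$ and $U=(K-x)/2$, and with the same
choices of $M$ and $e$ as in the proof of Lemma~\ref{lem:round}. Since
$X(q-x)=0$, the first batch gives
$\norm{q-x}_\Sigma\le C\sqrt\kappa\,\omega/\sqrt n$. The second batch and the
first inequality in \eqref{eq:proj} then give
\[
  \norm{z-x}_2^2\le C\frac{\omega}{\sqrt n}\norm{q-x}_\Sigma
  \le C\frac{\sqrt\kappa\,\omega^2}n .
\]
The failure probability is at most $12e^{-9\omega^2}\le0.01$.

(ii) Put $d_1:=\lfloor\omega^2/4\rfloor$, $d_2:=\max\{2n+1,d_1\}$, and
$s:=\sqrt{d_1/d_2}$. Take
\[
  K:=\tfrac23B_2^{d_1}\times\tfrac23sB_2^{d_2},\qquad
  \Sigma:=\diag(I_{d_1},\kappa I_{d_2}).
\]
Then $K$ lies in the unit ball and $w(K)\le\frac43\sqrt{d_1}\le\omega$. Draw
$x=(x_1,x_2)$ with independent blocks $x_1\sim N(0,I/(4d_1))$ and
$x_2\sim N(0,s^2I/(4d_2))$. For large $\omega$, we have $x\in K$ and
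$\norm{x_1}_2\ge0.4$ with probability at least $0.99$.

Write $X=[G_1,\sqrt\kappa\,G_2]$ and $\mu:=\E[x_1\mid X,y]$. Given $X$, the
covariance $\Gamma$ of $y$ satisfies
$\Gamma\succeq\kappa s^2G_2G_2^\top/(4d_2)$. Using
$\E(G_2G_2^\top)^{-1}=I_n/(d_2-n-1)$ and $d_2-n-1\ge d_2/3$, we get
\[
  \E\norm\mu_2^2=\frac{\E\tr(G_1^\top\Gamma^{-1}G_1)}{16d_1^2}
  \le\frac{d_2}{4d_1\kappa s^2}\cdot\frac{n}{d_2-n-1}
  \le\frac{nd_2}{\kappa d_1^2}.
\]
Since $n\le c\sqrt\kappa\,\omega^2$, this is at most $10^{-4}$ for small $c$.
The conditional law of $x_1$ is Gaussian with center $\mu$. By Anderson's
inequality, every estimator satisfies
\[
  \Pp\bigl(\norm{\hat x_1-x_1}_2\le\tfrac14\bigr)
  \le\Pp\bigl(\norm{\mu-x_1}_2\le\tfrac14\bigr)
  \le0.01+\Pp(\norm\mu_2\ge0.15)\le0.02 .
\]
An estimator that succeeds with probability $2/3$ throughout $K$ would make
the left side at least $0.66$.
\end{proof}

\subsection{Sparse regression}

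\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Note that $v\ge1$. In this proof, put $\delta:=\sqrt{k\ell/n}$,
$r_*:=C_1\sigma\sqrt v\,\delta$, and $r_t:=\max\{2^{-t},r_*\}$. Start from
$z_0=0$. Round $t$ takes two fresh batches of $n$ rows, sets $r=r_{t-1}$, and
computes
\[
  q_t\in\argmin\bigl\{\norm{y-Xu}_2^2:\norm{u-z_{t-1}}_1\le\sqrt{2k}\,r\bigr\},
  \qquad
  \tilde z:=q_t+\tfrac1n\Sigma^{-1}X'^\top(y'-X'q_t).
\]
It obtains $z_t$ by keeping the $k$ entries of $\tilde z$ that are largest in
absolute value. Each round is one convex quadratic program followed by linear
algebra and sorting.

Condition on the earlier rounds, and suppose that $\norm{z_{t-1}-x}_2\le r$.
Since $z_{t-1}-x$ is $2k$-sparse, $x$ is feasible. Hence $h:=q_t-x$ satisfies
\[
  \norm h_1\le2\sqrt{2k}\,r,\qquad\norm{Xh}_2^2\le2\sigma\ip\xi{Xh}.
\]
The set $\Sigma^{1/2}B_1^p$, where $B_1^p$ is the $\ell_1$ unit ball, has
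radius at most $1$ and width at most $\sqrt{2\log(2p)}$. Thus
\eqref{eq:LMPV} with $t=3\sqrt\ell$ gives
$\norm h_\Sigma\le\norm{Xh}_2/\sqrt n+C\delta r$.

Next apply Lemma~\ref{lem:dev} with $\tau=\sqrt\ell$ and $U=\{1\}\subset\R$, once
for each coordinate $j$ and each batch. For the first batch, take
$M=(\Sigma^{1/2}e_j,0)$ and $e=(0,1)$, where $e_j$ is the $j$th basis vector.
For the second, condition on the first and take $M=(\Sigma^{-1/2}e_j,0)$ and
$e=(-\Sigma^{1/2}h,\sigma)$. We obtain
\[
  \frac{\norm{X^\top\xi}_\infty}n\le C\sqrt{\frac\ell n},\qquad
  \norm{\tilde z-x}_\infty\le C\sqrt{\frac{v\ell}n}\,(\norm h_\Sigma+\sigma).
\]
These estimates fail with total probability at most
$(2+12p)e^{-9\ell}\le\eta/T$. When they hold,
\begin{equation}\label{eq:sparsepred}
  \norm h_\Sigma^2\le C(\delta^2r^2+\sigma\delta r),\qquad\text{so}\qquad
  \norm h_\Sigma\le C(\delta r+\sigma).
\end{equation}
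Let $S$ be the union of the supports of $z_t$ and $x$. The choice of $z_t$
gives $\norm{z_t-\tilde z_S}_2\le\norm{x-\tilde z_S}_2$. Therefore
\[
  \norm{z_t-x}_2\le2\sqrt{2k}\,\norm{\tilde z-x}_\infty
  \le C\sqrt v\,\delta(\delta r+\sigma)\le\frac{2C}{C_1}\,r ,
\]
because $\sqrt v\,\delta^2\le1/C_1$ and $r\ge r_*$. For large $C_1$ this is at
most $r/2\le r_t$. Induction proves the first bound.

For the second bound, use \eqref{eq:sparsepred} in round $T$. If $r=r_*$, its
right side is at most $C\sigma^2\sqrt v\,\delta^2$. Otherwise $r=2^{1-T}$.
Since $\delta\le1$ and $\sigma\delta\le r$, the right side is then at most
$C4^{-T}$.
\end{proof}

\section{Interpretation and limits}\label{sec:discussion}

\subsection{Why a zero restricted eigenvalue does not prevent recovery}

For $\sqrt\kappa\,\omega^2\ll n\ll\kappa\omega^2$, the set $K$ can contain
points far from $x$ that fit every observation exactly. Such a point is
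selected by the sample, and its tangent cone need not be narrow. The procedure
uses the fact that $x$ was fixed before the sample was drawn.

With an independent input, the fit \eqref{eq:fit} may move along the kernel of
the first batch. Its error is nevertheless small in the whitened norm, and that
norm determines the fluctuation of the second step. In later rounds, the
perturbation \eqref{eq:dither} limits how much the input can depend on the
data. The price is a factor $e^{O(\tau^2)}$ in probability, which is the scale
that the width estimate already pays for.

\subsection{The value of knowing the covariance}

The full gain is available for $\eps\le\kappa^{-1/4}$. Beyond that point the
cost is $\eps^2\kappa$. In particular, knowing $\Sigma$ to within a constant
factor is, in the worst case, no better than not knowing it. Standard
sub-Gaussian covariance estimation gives $\eps\le C\sqrt{p/N}$ with high
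probability from $N\ge Cp$ additional rows without responses. Order
$p\sqrt\kappa$ such rows therefore suffice for the square-root rate.

\subsection{What the theorems do and do not settle}

\begin{enumerate}[(a)]
\item \emph{Worst-case covariance.} Corollary~\ref{cor:main} is sharp over the
class $I\preceq\Sigma\preceq\kappa I$. A particular covariance can be easier.
\item \emph{Type of lower bound.} Theorem~\ref{thm:lower} concerns access to $K$
through convex programs, in dimension at least of order $n^2$. It does not
apply to algorithms that use an explicit description of $K$. In particular, we
do not claim that $\sqrt v$ is optimal in Theorem~\ref{thm:sparse}.
\item \emph{Fixed signals and finite accuracy.} The upper bounds hold for each
signal with high probability. They are not simultaneous over signals. In the
noiseless case, Theorem~\ref{thm:upper} reaches a small error $\gamma$ with
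order $\Lambda(\omega^2+\log\log(1/\gamma))$ rows.
\item \emph{Tails.} We assume \eqref{eq:subg}. Without noise, it is enough that
\eqref{eq:subg} holds after each row is multiplied by a known function of that
row, with $\Sigma$ and $\Theta$ referring to the rescaled row. This covers
Zhao's design (Appendix~\ref{app:zhao}). It does not cover all small-ball
designs.
\item \emph{Comparison with the Lasso.} The Lasso does not need $\Sigma$, and its
guarantees use a restricted eigenvalue that can be much larger than
$\lambda_{\min}(\Sigma)$. Theorem~\ref{thm:sparse} improves the worst-case
dependence on $\lambda_{\min}(\Sigma)$. It is consistent with the hardness result
of Zhang, Wainwright, and Jordan \cite{ZWJ}, which concerns fixed designs and
estimators with $k$-sparse output.
\end{enumerate}

\section{Conclusion}

When the cone is narrow in one geometry and the design is isotropic in
another, an estimator need not choose between them. Alternating between the
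two reduces the cost of a condition number $\kappa$ to $\sqrt\kappa$, and
recovery continues in a range where the restricted eigenvalue can be zero. For
procedures built from at most $\exp(c\omega^2)$ convex programs, the worst-case
sample complexity has order $(\sqrt\kappa+\eps^2\kappa)\omega^2$. It remains
open whether the explicit structure of sparse vectors allows a polynomial-time
algorithm to lower the exponent $1/2$.

\section{Disclosure}

This manuscript, including its proofs, was produced by an AI system. It has
not had independent expert review.

\appendix
\section{Supplementary calculations}

\subsection{Restricted eigenvalues can require order
\texorpdfstring{$\kappa\omega^2$}{kappa omega squared} rows}\label{app:re}

Let $\omega\ge3$ and $p\ge\max\{2n+4,\omega^2\}$. Take Gaussian rows with
$\Sigma=\diag(1,\kappa,\dots,\kappa)$. Let $x=e_1/2$, $R=\omega/(8\sqrt p)$, and
$K=\conv(\{x\}\cup RB_2^p)$. The width calculation in
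Lemma~\ref{lem:admissible} gives $w(A)\le\omega$.

Write $X=[a,\sqrt\kappa\,G]$ and put $z:=(0,G^+a/(2\sqrt\kappa))$. Then
$Xz=Xx$ and $\norm{z-x}_2\ge1/2$. Moreover,
\[
  \E\norm z_2^2=\frac{n}{4\kappa(p-n-2)}\le\frac n{2\kappa p}.
\]
By Markov's inequality, $z\in K$ with probability at least
$1-32n/(\kappa\omega^2)$. On that event the restricted eigenvalue on $A$ is
zero.

\subsection{Zhao's design}\label{app:zhao}

We use the notation of \cite{Zhao}. The row is $Z=HB\in\R^{m+1}$, where
$B=\sqrt{2m}\,VY+\eta h$, and the cone is generated by the columns of a matrix
$U$. Here $V^\top U=I$, and $h$ is a unit vector orthogonal to the common range
of $U$ and $V$. Hence $H=|\ip Zh|$ is observable. Dividing each row and its
noiseless response by $H$ leaves the design $B$ and does not change the kernel.

For $u=Ua+bh$, the marginal $\ip Bu=\sqrt{2m}\,\ip aY+b\eta$ is a weighted sum
of independent, symmetric, bounded variables. Its variance is
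$m\norm a_2^2+b^2$. Thus $B$ satisfies \eqref{eq:subg} with an absolute
constant. The Gram eigenvalues computed in \cite{Zhao} give
$I\preceq\E BB^\top\preceq\kappa I$ with $\kappa=m(1+\log(2m))$.

The kernel contains a ray of the cone exactly when the origin lies in the
convex hull of the $m$ columns of the $n\times m$ label matrix. These columns
are independent and symmetric. If their law had a density, Wendel's theorem
\cite{Wendel} would give this event probability
$\Pp(\mathrm{Bin}(m-1,\frac12)\ge n)$. The event is closed, so adding vanishing
Gaussian noise shows that this number is a lower bound for the actual labels.

As $m\to\infty$, the restricted eigenvalue is therefore zero with probability
tending to one even at $n=\lfloor m/3\rfloor$. In contrast, for any instance
with this tangent cone and this known design, Theorem~\ref{thm:upper} reaches
error $2^{-T}$ with probability $2/3$ from
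$O\bigl(\sqrt{m\log m}\,\log(2T)\bigr)$ rows.

\end{document}
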